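# An Integral Test for Acceleration by Predetermined Step Sizes in Multi-Step Projected Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative schemes of Yao–Yao and Wangkeeree take two projection steps with the same step size in every round. We ask whether long step sizes, fixed in advance, can accelerate such a scheme on smooth convex minimization problems, as they accelerate the one-step method. For the scheme without its viscosity term, and with averaging weights bounded away from one, they cannot: the worst-case error after $N$ rounds is at least of order $1/N$. We then determine which couplings of consecutive step sizes permit acceleration. Suppose that each round consists of at most $m$ projected gradient steps, whose sizes form a tuple from a prescribed family containing a tuple of short steps. The rate $o(1/N)$ is attainable if and only if an explicit integral attached to the family diverges, and the same integral bounds the iteration complexity from both sides. For rounds with step sizes $\lambda$ and $\psi(\lambda)\le\lambda$, where $\psi$ is positive and nondecreasing, the condition is $\int_1^\infty d\lambda/(\lambda\psi(\lambda))=\infty$.

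2020 Mathematics Subject Classification: 47J25, 65K15, 90C25, 90C60

Key words and phrases: Variational inequality, projected gradient method, step size schedule, acceleration, lower bound, Hilbert space.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of $H$, and $P_C$ is the metric projection onto $C$. For a mapping $B:H\to H$, we write $VI(B,C)$ for the set of points $x^*\in C$ with
$$\langle Bx^*,z-x^*\rangle\ge0,\qquad \forall z\in C.$$
The mapping $B$ is called

(1) nonexpansive if $\|Bx-By\|\le\|x-y\|$ for all $x,y$;

(2) $\alpha$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$.

The basic example of (2) is the gradient $B=\nabla\varphi$ of a convex function, when this gradient is $1/\alpha$-Lipschitz [2, Theorem 18.15]. In that case $VI(B,C)$ is the set of minimizers of $\varphi$ over $C$.

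Iiduka and Takahashi [5] approximated points of $VI(B,C)$ that are also fixed by a nonexpansive mapping. Each round of their method applies the mapping
$$T_\lambda x=P_C(x-\lambda Bx)\tag{1.1}$$
once. The extragradient method of Korpelevich [8] evaluates $B$ twice with one step size:
$$y_n=P_C(x_n-\lambda_nBx_n),\qquad x_{n+1}=P_C(x_n-\lambda_nBy_n).\tag{1.2}$$
Yao and Yao [12] started the second step from $y_n$, so that $T_{\lambda_n}$ is applied twice in succession. Wangkeeree [11] extended their method to
$$\begin{cases}y_n=P_C(x_n-\lambda_nBx_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)S_nP_C(y_n-\lambda_nBy_n),\end{cases}\tag{1.3}$$
where $f$ is a contraction, $A$ is a strongly positive operator and the $S_n$ are nonexpansive. The strong convergence theorem of [11] assumes, among other things, that $\limsup\beta_n<1$ and that $\lambda_n$ stays in a compact subset of $(0,2\alpha)$. When $\alpha_n=0$ and $S_n=I$, the scheme reduces to its two-step core
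$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{\lambda_n}T_{\lambda_n}x_n.\tag{1.4}$$

On the other hand, it is now known that for $B=\nabla\varphi$ the restriction $\lambda_n<2\alpha$ is costly. Altschuler and Parrilo [1] found a schedule with occasional very long steps that improves the error of gradient descent from $O(1/N)$ to $O(N^{-\log_2(1+\sqrt2)})$. Bok and Altschuler [3] extended this rate to the projected method. Rules for joining schedules were developed in [4, 15], and Zhang, Lee, Du and Chen [16] obtained acceleration at every stopping time. Very recently, after the lower bounds of Ma and Chen [9] and of Jung, Cho and Yun [7], the exponent $\log_2(1+\sqrt2)$ was shown to be optimal by Ye and Liu [13] and by Jeong and Hong [6].

This raises a question about (1.3). *Does acceleration survive when every step size has to be used twice, and how closely may consecutive step sizes be tied before it is lost?* The rates just quoted leave room for acceleration of (1.4). Quadratic functions give no obstruction either, since (1.4) attains the rate $N^{-2}$ on them (Remark 3.1). Indeed, the Cauchy–Barzilai–Borwein method [10] repeats each of its adaptively chosen step sizes in order to gain speed.

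We answer the question for step sizes that are fixed in advance. Theorem 3.1 shows that no such step sizes improve the order $1/N$ for (1.4) with $\sup\beta_n<1$, or for (1.2). Theorem 3.2, our main result, concerns rounds of at most $m$ projected gradient steps without averaging. The step sizes of a round must form a tuple from a given family, which is arbitrary except that it contains a tuple of short steps. Taking $\alpha=1$, let $G(s)$ be the supremum of $\sum\lambda_i$ over the permitted tuples with $\prod(1+\lambda_i)\le s$. Then the rate $o(1/N)$ is attainable exactly when
$$\int_1^\infty\frac{G(s)}{s^2}\,ds=\infty.$$
For example, acceleration remains possible if each long step $\lambda$ must be followed by a step of size $\log\lambda$. It is impossible if that step has size $(\log\lambda)^{1+\delta}$ with $\delta>0$.

The idea behind our lower bounds is to pass a displacement to a new direction at each of several selected long steps. It comes from the work on gradient descent in [9, 7, 13], and we give a version that also allows averaging. Our upper bound uses the doubling recursion of [1, 4, 15] and the concatenation idea of [16]. Its new ingredient is Lemma 2.4, by which an *arbitrary* tuple of projected steps can be placed, without loss, between two sufficiently long good schedules.

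## 2. Preliminaries

By rescaling, we may take $\alpha=1$. A *normalized problem* consists of $H$, $C$, a convex differentiable function $\varphi:H\to\mathbb R$ with nonexpansive gradient $B$, and a starting point in $C$ at distance at most $1$ from a minimizer $x^*$ of $\varphi$ over $C$. The *error* of $x\in C$ is $\varphi(x)-\varphi(x^*)$. The *worst-case error* of an iterate is the supremum of its error over all normalized problems.

We use two standard inequalities [2, Theorems 3.16 and 18.15]. For $x,y\in H$ and $z\in C$,
$$\langle x-P_Cx,z-P_Cx\rangle\le0,\tag{2.1}$$
$$\varphi(y)\ge\varphi(x)+\langle Bx,y-x\rangle+\tfrac12\|By-Bx\|^2.\tag{2.2}$$
The normal cone to $C$ at $x$ is denoted by $N_Cx$.

The first lemma supplies all our hard problems.

**Lemma 2.1.** *Let $c_{ij}\ge0$ for $0\le j<i\le n$, and consider the method*
$$p_i=p_0-\sum_{j<i}c_{ij}Bp_j.$$
*Split $\{0,\dots,n\}$ into nonempty consecutive intervals $\mathcal I_0,\dots,\mathcal I_k$, and put*
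$$\sigma_l(i)=\sum_{j\in\mathcal I_l,\ j<i}c_{ij},\qquad \rho_l=\max_{i\in\mathcal I_l}\sigma_l(i),\qquad \delta_l=\min_{i\in\mathcal I_{l+1}}\sigma_l(i)-\rho_l.$$
*Suppose that $\delta_l>0$ for all $l<k$, and let*
$$R=\prod_{l<k}\frac{\delta_l}{4(1+\rho_l)}.$$
*Then there is a normalized problem with $C=H=\mathbb R^{k+2}$ and starting point $p_0$ for which*
$$\varphi(p_n)-\varphi(x^*)\ge\frac{R^2}{8(1+\rho_k)},\qquad \|Bp_n\|\ge\frac{R}{4(1+\rho_k)}.$$

*Proof.* Put $R_0=1$, $\ell_0=0$ and
$$g_l=\frac{R_l}{1+\rho_l},\qquad R_{l+1}=\frac{g_l\delta_l}{4},\qquad \ell_{l+1}=\frac{g_l\rho_l}4,$$
so that $R_k=R$. Define $\chi_l$ by $\chi_l(0)=0$ and $\chi_l'(t)=\min\{\max\{t,0\},g_l\}$. For $\xi=(\xi_0,\dots,\xi_{k+1})$, set
$$\varphi(\xi)=\frac14\sum_{l=0}^k\chi_l(\xi_l-\xi_{l+1}-\ell_l).$$
This function is convex and nonnegative, and it vanishes at $x^*=0$. Its gradient is nonexpansive, because the map $\xi\mapsto(\xi_l-\xi_{l+1})_l$ has norm at most $2$. We start at $p_0=(1,0,\dots,0)$.

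Let $q_l(i)$ be the argument of $\chi_l$ at the point $p_i$, and put
$$J_l(i)=\frac14\sum_{j<i}c_{ij}\chi_l'(q_l(j)),\qquad J_{-1}(i)=1,\qquad J_{k+1}(i)=0.$$
The $l$th coordinate of $p_i$ is $J_{l-1}(i)-J_l(i)$. Hence
$$q_l(i)=J_{l-1}(i)-2J_l(i)+J_{l+1}(i)-\ell_l.$$
We claim that, for $i\in\mathcal I_l$,
$$q_l(i)\ge g_l(1+\rho_l/2),\qquad q_{l'}(i)\le0\quad(l'>l).\tag{2.3}$$
Assume this for all indices smaller than $i$. Then $J_{l'}(i)=0$ for $l'>l$, and
$$J_l(i)=g_l\sigma_l(i)/4\le\ell_{l+1}.$$
This gives the second part of (2.3). If $l\ge1$, then $\chi_{l-1}'\ge0$ yields
$$J_{l-1}(i)\ge g_{l-1}\sigma_{l-1}(i)/4\ge\ell_l+R_l,$$
while $J_{-1}(i)=\ell_0+R_0$. Thus $q_l(i)\ge R_l-g_l\rho_l/2=g_l(1+\rho_l/2)$, and (2.3) follows by induction.

In particular,
$$\varphi(p_n)\ge\tfrac14g_k\big(q_k(n)-g_k/2\big)\ge\tfrac18g_k^2(1+\rho_k),$$
and the last coordinate of $Bp_n$ is $-g_k/4$. ∎

A *word* is a finite sequence $W=(\lambda_1,\dots,\lambda_r)$ of positive numbers, called its *letters*. We write $T_W=T_{\lambda_r}\cdots T_{\lambda_1}$ and define the *length* and the *cost* of $W$ by
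$$h(W)=\sum_{j}\lambda_j,\qquad w(W)=\prod_j(1+\lambda_j).$$
Note that $h(W)\le w(W)-1$. The word $PQ$ consists of $P$ followed by $Q$.

A word $P$ of length $p>0$ is *good* if the following holds for all $H$, $C$, $\varphi$ as above and all $x\in C$. With $e=T_Px$, there is $v\in Be+N_Ce$ such that
$$2p(\varphi(e)-\varphi(z))+\|e-z\|^2+p^2\|v\|^2\le\|x-z\|^2,\qquad\forall z\in C.\tag{2.4}$$
This is a constrained relative of the inequalities used in [4, 15]. If $x$ is the starting point of a normalized problem, the choice $z=x^*$ gives
$$\varphi(e)-\varphi(x^*)\le\frac1{2p},\qquad\|v\|\le\frac1p.\tag{2.5}$$

**Lemma 2.2.** *If $0<\lambda\le1$, then the word $(\lambda)$ is good.*

*Proof.* Let $e=T_\lambda x$, $\Delta=Bx-Be$ and $v=\lambda^{-1}(x-e)-\Delta$. By (2.1), we have $v\in Be+N_Ce$ and $\lambda\langle Bx,e-z\rangle\le\langle x-e,e-z\rangle$. Two applications of (2.2) give
$$\varphi(e)-\varphi(z)\le\langle Bx,e-z\rangle+\langle\Delta,x-e\rangle-\tfrac12\|\Delta\|^2.$$
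Therefore
$$2\lambda(\varphi(e)-\varphi(z))\le\|x-z\|^2-\|e-z\|^2-\big(\|x-e\|^2-2\lambda\langle\Delta,x-e\rangle+\lambda\|\Delta\|^2\big).$$
The last bracket is at least $\lambda^2\|v\|^2$, since $\lambda\ge\lambda^2$. ∎

The next lemma compares an arbitrary word with motion along a straight line. The deviation is controlled by a single point $e$ that lies further ahead.

**Lemma 2.3.** *Suppose that $0\in C$, $\varphi(0)=0$ and $u\in B0+N_C0$. Let $W$ be a nonempty word with at most $m$ letters, length $h$ and cost $w$. For $\tau\ge h$ and $e\in C$, put*
$$Z=\|e\|^2+2\tau\varphi(e)+\tau^2\|u\|^2.$$
*Then $Z\ge0$ and, for every $z\in C$,*
$$\|T_W0-z\|^2\le\|z\|^2+2h\varphi(z)+h^2\|u\|^2+128\,m^3w^2\tau^{-2}Z.\tag{2.6}$$

*Proof.* Let $\nu=u-B0\in N_C0$ and $\Delta(z)=Bz-B0$. Define
$$E_1(z)=\varphi(z)-\langle B0,z\rangle,\qquad E_2(z)=-\langle\nu,z\rangle,\qquad E=E_1+E_2.$$
Both $E_1$ and $E_2$ are convex, vanish at $0$ and are nonnegative on $C$. By (2.2), $\|\Delta(z)\|^2\le2E_1(z)$. Moreover,
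$$Z=\|e+\tau u\|^2+2\tau E(e)\ge0.\tag{2.7}$$
Put $\zeta=\sqrt Z/\tau$.

Write $W=(\lambda_1,\dots,\lambda_r)$. Let $t_j$ and $w_j$ be the length and the cost of its first $j$ letters, with $t_0=0$ and $w_0=1$. Put
$$y_0=0,\qquad y_j=T_{\lambda_j}y_{j-1},\qquad d_j=y_j+t_ju,\qquad z_j=(t_j/\tau)e\in C.$$

*Step 1. We estimate $d_j$.* By (2.7) and convexity,
$$\|z_j+t_ju\|\le t_j\zeta,\qquad\|z_{j-1}-\lambda_ju-z_j\|\le\lambda_j\zeta,\qquad 2E(z_j)\le t_j\zeta^2.$$
For $z_j'=P_C(z_j+\lambda_j\nu)$, inequality (2.1) gives
$$\|z_j'-z_j\|^2\le\lambda_j\langle\nu,z_j'-z_j\rangle\le\lambda_jE_2(z_j)\le t_j^2\zeta^2.$$
Let $\varepsilon_j=\|y_j-z_j\|$. Then
$$\|\Delta(y_j)\|\le\varepsilon_j+\sqrt{t_j}\,\zeta\le\varepsilon_j+w_j\zeta.\tag{2.8}$$
We compare $y_j=P_C\big(y_{j-1}-\lambda_ju-\lambda_j\Delta(y_{j-1})+\lambda_j\nu\big)$ with $z_j'$. Since $P_C$ is nonexpansive,
$$\varepsilon_j\le(1+\lambda_j)\varepsilon_{j-1}+(\lambda_j+\lambda_jw_{j-1}+t_j)\zeta\le(1+\lambda_j)\varepsilon_{j-1}+3(w_j-1)\zeta.$$
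By induction, $\varepsilon_j\le3j(w_j-1)\zeta$, and so $\|d_j\|\le4m(w_j-1)\zeta$. The quotient
$$\frac{w_j-1}{t_j}=\frac{\sum_{i\le j}\lambda_iw_{i-1}}{\sum_{i\le j}\lambda_i}$$
is nondecreasing in $j$. Consequently,
$$\|d_j\|\le\frac h{t_j}\|d_j\|\le4mw\zeta,\qquad1\le j\le r.\tag{2.9}$$

*Step 2. We prove (2.6).* Put
$$\xi_j=\lambda_j\Delta(y_{j-1}),\qquad \xi_j'=d_{j-1}-d_j-\xi_j.$$
By (2.8) and (2.9), we have $\|\xi_j\|\le3mw\zeta$ and $\|\xi_j'\|\le11mw\zeta$. By (2.1), $\xi_j'+\lambda_j\nu\in N_Cy_j$. This inclusion and the convexity of $E_1$ give, for $z\in C$,
$$\langle\xi_j,z-y_{j-1}\rangle\le\lambda_jE_1(z),\qquad\langle\xi_j',z-y_j\rangle\le\lambda_jE_2(z).$$
Taking $z=0$, we get $\langle\xi_j,y_{j-1}\rangle\ge0$ and $\langle\xi_j',y_j\rangle\ge0$. Now $\xi_1=0$, and for $i\ge1$,
$$y_i+hu=\Big(1-\frac h{t_i}\Big)y_i+\frac h{t_i}d_i,\qquad 1-\frac h{t_i}\le0.$$
It follows from (2.9) that
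$$\langle\xi_j+\xi_j',z+hu\rangle\le\lambda_jE(z)+56m^2w^2\zeta^2.$$
Summing over $j$, we obtain
$$-\langle d_r,z+hu\rangle\le hE(z)+56m^3w^2\zeta^2.$$
Hence
$$\|y_r-z\|^2=\|z+hu-d_r\|^2\le\|z+hu\|^2+2hE(z)+128m^3w^2\zeta^2,$$
which is (2.6). ∎

**Lemma 2.4.** *Let $P$ and $Q$ be good words of lengths $p$ and $q$.*

(1) *The word $PQ$ is good.*

(2) *If $W$ is any word with at most $m$ letters and $p\ge q\ge50m^2w(W)$, then $PWQ$ is good.*

*Proof.* We treat both cases together, taking $W$ to be empty in case (1). Put $h=h(W)$, $\tau=h+q$ and $\Sigma=p+h+q$. Fix $x\in C$. After translating and adding a constant to $\varphi$, we may assume that $T_Px=0$ and $\varphi(0)=0$. Since $P$ is good, there is $u\in B0+N_C0$ with
$$-2p\varphi(z)+\|z\|^2+p^2\|u\|^2\le\|x-z\|^2,\qquad\forall z\in C.\tag{2.10}$$
Let $e=T_QT_W0$, and let $v\in Be+N_Ce$ be the vector given by (2.4) for $Q$. Define $Z$ as in Lemma 2.3. It is nonnegative in both cases, by (2.7). Put $\eta=0$ in case (1), and $\eta=128m^3w(W)^2\tau^{-2}Z$ in case (2). In both cases,
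$$h\le q/5,\qquad0\le\eta\le Z/16.$$
Combining (2.4) for $Q$ with (2.6), we get, for all $z\in C$,
$$2q\varphi(e)-2\tau\varphi(z)+\|e-z\|^2+q^2\|v\|^2\le\|z\|^2+h^2\|u\|^2+\eta.\tag{2.11}$$

Set
$$X=\varphi(e)+\tau\|u\|^2,\qquad\Gamma=\|u\|^2-\|v\|^2,\qquad M=q^2\Gamma+\eta.$$
The sum of (2.10) and (2.11) can be written as
$$2\Sigma(\varphi(e)-\varphi(z))+\|e-z\|^2+\Sigma^2\|v\|^2\le\|x-z\|^2+\Omega,$$
where
$$\Omega=(p+h)\big(2X-(p+h+2q)\Gamma\big)+\eta.$$
It remains to show that $\Omega\le0$.

The choices $z=0$ and $z=e$ in (2.11) give
$$2q\varphi(e)+\|e\|^2\le M-(q^2-h^2)\|u\|^2,$$
$$-2h\varphi(e)-\|e\|^2\le M-(q^2-h^2)\|u\|^2.$$
Their sum yields $(q-h)X\le M$. The first of them then yields
$$0\le Z\le M+2hX\le\frac{q+h}{q-h}M.$$
In particular, $M\ge0$.

In case (1), we have $\Gamma\ge0$ and $X\le q\Gamma$, so $\Omega\le-p^2\Gamma\le0$.

In case (2), we have $Z\le\frac32M$. Hence $\eta\le M/8$ and $q^2\Gamma\ge\frac78M$, while $qX\le\frac54M$. Since $p\ge q$, it follows that
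$$\Omega\le\frac{p+h}{q}\Big(\frac52-\frac{21}8\Big)M+\frac M8\le0.$$
This completes the proof. ∎

## 3. Main results

We begin with the schemes that use each step size twice. When $C=H$, both (1.2) and (1.4) have the form
$$y_n=x_n-\lambda_nBx_n,\qquad x_{n+1}=x_n-a_nBx_n-b_nBy_n.\tag{3.1}$$
For (1.4) we have $a_n=b_n=(1-\beta_n)\lambda_n$. For (1.2) we have $a_n=0$ and $b_n=\lambda_n$.

**Theorem 3.1.** *Let $0<\theta\le1$ and $N\ge1$. Suppose that the parameters of (3.1) are fixed in advance and satisfy*
$$\lambda_n>0,\qquad0\le a_n\le\lambda_n,\qquad\theta\lambda_n\le b_n\le\lambda_n\qquad(1\le n\le N).$$
*Then there is a normalized problem, with $C=H$ of finite dimension, for which*
$$\varphi(x_{N+1})-\varphi(x^*)\ge\frac{\theta^5}{50000\,N},\qquad\|Bx_{N+1}\|\ge\frac{\theta^5}{50000\,N}.$$
*In particular, this holds for (1.2), and for (1.4) whenever $0\le\beta_n\le1-\theta$.*

*Proof.* Put $h_n=a_n+b_n$, so that $\theta\lambda_n\le h_n\le2\lambda_n$. Let $s_0=1024\,\theta^{-4}$, and for $s\ge s_0$ define
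$$\Lambda(s)=\sum_{n\le N,\ \lambda_n<s}h_n.$$

Fix $s\ge s_0$. We divide the rounds into runs, the first of which starts at $1$. In a run that starts at $n_0$, let
$$t_n=\sum_{n_0\le i<n}h_i,\qquad r_n=\max\big(\{t_n\}\cup\{t_i+\lambda_i:n_0\le i<n\}\big).$$
Then $t_n\le r_n\le t_n/\theta$. We *mark* the first round $n\le N$ of the run that satisfies
$$t_n+\lambda_n\ge r_n+\theta s/2,\tag{3.2}$$
and start a new run at $n+1$. If there is no such round, the run is the last one and ends with the point $x_{N+1}$. A marked round has $\lambda_n\ge\theta s/2$, and hence $b_n\ge\theta^2s/2$.

We claim that $r_n-t_n\le s/2$ throughout each run. This is clear at $n_0$. If $n$ is unmarked, then
$$r_{n+1}-t_{n+1}=\max\{0,\ r_n-t_n-h_n,\ \lambda_n-h_n\}.$$
The induction step is immediate when $\lambda_n\le s/2$. Otherwise $h_n>\theta s/2$, and the failure of (3.2) gives $\lambda_n-h_n<r_n-t_n$. This proves the claim. It follows that every round with $\lambda_n\ge s$ is marked.

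We apply Lemma 2.1 to the points $x_1,y_1,x_2,\dots,y_N,x_{N+1}$. A run that ends with a marked round $n$ gives two intervals.

- The first consists of $x_{n_0},y_{n_0},\dots,x_n$. It has $\rho=r_n\le t_n/\theta$ and $\delta\ge\theta s/2$.
- The second consists of $y_n$ alone. It has $\rho=0$ and $\delta=b_n$.

Together they contribute a factor of at least $\theta^4s^2/(64(1+t_n))$ to the product in Lemma 2.1, which we denote by $R(s)$. The last run forms the last interval, and this has $\rho\le\Lambda(s)/\theta$.

The numbers $t_n$ at the marked rounds have sum at most $\Lambda(s)$. If there are $k\ge1$ marked rounds, the arithmetic–geometric mean inequality therefore gives
$$R(s)\ge\left(\frac{\theta^4s^2}{64\,(1+\Lambda(s)/k)}\right)^k.$$
If no round is marked, then $R(s)=1$. This is the case for all large $s$.

Suppose that $R(s)<1$. Since $\theta^4s^2\ge128$, we get $k\le128\Lambda(s)/(\theta^4s^2)$. Every round with $s\le\lambda_n<2s$ is marked and has $h_n<4s$. Thus
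$$\Lambda(2s)\le\Lambda(s)+4sk\le\Big(1+\frac{s_0}{2s}\Big)\Lambda(s).$$

Now let $s$ be the first of the numbers $s_0,2s_0,4s_0,\dots$ with $R(s)\ge1$. Then
$$\Lambda(s)\le\Lambda(s_0)\prod_{j\ge0}(1+2^{-j-1})\le3\Lambda(s_0)\le6s_0N.$$
The last interval therefore has $1+\rho\le6145\,\theta^{-5}N$, and Lemma 2.1 gives both estimates. ∎

**Corollary 3.1.** *Fix $N\ge1$, $0<\theta\le1$ and parameters $\lambda_n>0$, $\alpha_n\in[0,1]$, $\beta_n\in[0,1-\theta]$. There are a normalized problem and data $A,f,\gamma,S_n$, of the kind allowed in [11], for which the point $x_{N+1}$ generated by (1.3) has error at least $\theta^5/(10^5N)$.*

*Proof.* Take the problem given by Theorem 3.1 for (1.4). Let $S_n=I$, $f=0$, $A=\varepsilon I$ and $\gamma=\varepsilon$. As $\varepsilon\downarrow0$, the point $x_{N+1}$ of (1.3) tends to that of (1.4). ∎

**Remark 3.1.** The order $1/N$ in Theorem 3.1 is exact. With $\beta_n=0$ and $\lambda_n=1$, the error of (1.4) is at most $1/(4N)$, by Lemmas 2.2 and 2.4(1).

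The obstruction is not visible on quadratic functions. Let $C=H$ and $\beta_n=0$, and take the Chebyshev-type step sizes $\lambda_n=\sin^{-2}(n\pi/(2N+1))$ (compare [14]). The polynomial $p(\xi)=\prod_{n\le N}(1-\lambda_n\xi)$ satisfies
$$p(\sin^2t)=\frac{\sin((2N+1)t)}{(2N+1)\sin t}.$$
For quadratic $\varphi$, the error of (1.4) is therefore at most $\frac12\max_{[0,1]}\xi p(\xi)^4\le\frac12(2N+1)^{-2}$.

We now turn to general couplings. Let $\mathcal D$ be a set of nonempty words, and consider the methods
$$x_{n+1}=T_{W_n}x_n,\qquad W_n\in\mathcal D,\tag{3.3}$$
in which the words $W_n$ are fixed in advance. Let $\mathcal N(\varepsilon)$ be the least $N\ge1$ for which some choice of $W_1,\dots,W_N$ makes the worst-case error of $x_{N+1}$ at most $\varepsilon$. For $s\ge1$, put
$$G(s)=\sup\{h(W):W\in\mathcal D,\ w(W)\le s\},\qquad\Phi(s)=\int_1^s\frac{G(t)}{t^2}\,dt,$$
with $\sup\emptyset=0$. The function $G$ is nondecreasing and $G(s)\le s$. Hence
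$$\Phi(ts)\le\Phi(s)+\log t,\qquad s,t\ge1.\tag{3.4}$$

**Theorem 3.2.** *Suppose that every word of $\mathcal D$ has at most $m$ letters, and that $\mathcal D$ contains a word all of whose letters are at most $1$. Then there are constants $c_1,c_2>0$ depending only on $m$, and a constant $K$ depending on $\mathcal D$ and $m$, such that*
$$\frac1{K\varepsilon}\,e^{-c_1\Phi(1/\varepsilon)}\le\mathcal N(\varepsilon)\le\frac K\varepsilon\,e^{-c_2\Phi(1/\varepsilon)},\qquad0<\varepsilon\le\frac1{16m}.\tag{3.5}$$
*Moreover, the following are equivalent:*

(i) $\int_1^\infty G(s)s^{-2}\,ds=\infty$;

(ii) *there is a single sequence $W_1,W_2,\dots$ in $\mathcal D$ for which the worst-case error of $x_{N+1}$ is $o(1/N)$;*

(iii) $\liminf_{\varepsilon\downarrow0}\varepsilon\,\mathcal N(\varepsilon)=0$.

*Proof.* *Step 1. The lower bound.* Suppose that $W_1,\dots,W_N$ give worst-case error at most $\varepsilon$. Put $\kappa_1=(8m)^m$ and let $s\ge4\kappa_1$. Call round $n$ *costly* if $w(W_n)\ge s$, and *cheap* otherwise. Let $k(s)$ be the number of costly rounds and $\Lambda(s)$ the total length of the cheap ones.

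In each costly round, mark all letters that are at least $1$. Since $1+\lambda\le2\max\{1,\lambda\}$, there is at least one such letter, and their product is at least $2^{-m}s$.

We apply Lemma 2.1 to all points visited by the individual gradient steps, starting a new interval after each marked letter. Then $\delta_l$ is the marked letter that follows the $l$th interval, and $\rho_l$ is the sum of the unmarked letters inside that interval.

Consider a costly round, and let $t$ be the total length of the cheap rounds since the previous costly round (or since the start). The interval before its first marked letter has $1+\rho\le t+2m\le m(t+2)$. The interval before each of its other marked letters has $1+\rho\le m$. So this round contributes a factor of at least
$$\frac{2^{-m}s}{(4m)^m(t+2)}=\frac{s}{\kappa_1(t+2)}$$
to $R$. The last interval has $1+\rho\le\Lambda(s)+m$.

Suppose that $\Lambda(s)<1/(16\varepsilon)$. Then $8\varepsilon(\Lambda(s)+m)<1$, so Lemma 2.1 forces $R<1$. Hence $k(s)\ge1$, and the arithmetic–geometric mean inequality gives $s<\kappa_1(2+\Lambda(s)/k(s))$. As $s\ge4\kappa_1$, we conclude that
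$$1\le k(s)\le2\kappa_1\Lambda(s)/s.$$
In particular, $s\le\kappa_1/(8\varepsilon)$. Moreover, $\Phi(4s)-\Phi(2s)\ge G(2s)/(4s)$, so
$$\Lambda(2s)\le\Lambda(s)+k(s)G(2s)\le\Lambda(s)\exp\big(8\kappa_1(\Phi(4s)-\Phi(2s))\big).\tag{3.6}$$

Start from $s=4\kappa_1$, where $\Lambda(s)\le4\kappa_1N$, and double $s$ as long as $\Lambda(s)<1/(16\varepsilon)$. The process stops, because every value that is doubled is at most $\kappa_1/(8\varepsilon)$. Multiplying the inequalities (3.6), we obtain
$$\frac1{16\varepsilon}\le4\kappa_1N\exp\big(8\kappa_1\Phi(\kappa_1/\varepsilon)\big).$$
By (3.4), this gives the lower bound in (3.5), with $c_1=8\kappa_1$.

*Step 2. The upper bound.* Put $\kappa_2=50m^2$, and let $V\in\mathcal D$ have all its letters at most $1$. Let $P_0$ consist of enough copies of $V$ that $h(P_0)\ge\kappa_2w(V)$. It is good by Lemmas 2.2 and 2.4(1).

Given a good word $P_j$, put $\Sigma_j=h(P_j)$ and $s_j=\Sigma_j/\kappa_2$. Choose $U_j\in\mathcal D$ with $w(U_j)\le s_j$ and $h(U_j)\ge G(s_j)/2$, and set
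$$P_{j+1}=P_jU_jP_j.$$
This word is good by Lemma 2.4(2). If $P_j$ consists of $n_j$ words of $\mathcal D$, then
$$n_j+1=2^j(n_0+1),\qquad2\Sigma_j\le\Sigma_{j+1}=2\Sigma_j+h(U_j)\le3\Sigma_j.$$
For $j\ge1$, we have $\Phi(s_j)-\Phi(s_{j-1})\le2G(s_j)/s_j$, because $s_{j-1}\ge s_j/3$. Since $\log(1+t)\ge t/2$ on $[0,1]$, it follows that
$$\log\frac{\Sigma_{j+1}}{2\Sigma_j}\ge\frac{G(s_j)}{8\kappa_2s_j}\ge\frac{\Phi(s_j)-\Phi(s_{j-1})}{16\kappa_2}.$$
We sum these inequalities and use (3.4) with $\Sigma_j\le3\kappa_2s_{j-1}$. This gives
$$\frac{n_j}{\Sigma_j}\le K'e^{-c_2\Phi(\Sigma_j)},\qquad c_2=\frac1{16\kappa_2},\tag{3.7}$$
where $K'$ does not depend on $j$.

Let $j$ be the least index with $\Sigma_j\ge1/\varepsilon$. Then $\Sigma_j\le\max\{3,\Sigma_0\}/\varepsilon$, and $\mathcal N(\varepsilon)\le n_j$ by (2.5). The upper bound in (3.5) now follows from (3.7).

*Step 3. The equivalence.* Clearly (ii) implies (iii). By the lower bound in (3.5), (iii) implies (i). Assume (i). Then $\omega_j=n_j/\Sigma_j$ tends to $0$ by (3.7).

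We first control the points visited inside $P_j$. Let $a\in C$ and $u\in Ba+N_Ca$, so that $a=P_C(a-\lambda Ba+\lambda u)$ for every $\lambda>0$. For $y'=T_\lambda y$, we get
$$\|y'-a\|\le(1+\lambda)\|y-a\|+\lambda\|u\|.$$
By convexity and (2.1), we also get
$$\varphi(y')-\varphi(a)\le\langle By',y'-a\rangle\le(1+\lambda^{-1})\|y'-y\|\,\|y'-a\|.$$
Hence there is a constant $K_j$, depending only on $P_j$, such that every point $y$ visited while $P_j$ is executed from $a$ satisfies
$$\varphi(y)\le\varphi(a)+K_j\|u\|^2.\tag{3.8}$$

We now run copies of $P_0$, then copies of $P_1$, and so on. We use so many copies of $P_j$ that, at the end of this stage, the total length $\Sigma$ and the total number $n$ of rounds satisfy
$$\Sigma\ge K_{j+1},\qquad n+n_{j+1}\le2\omega_j\Sigma.$$
Suppose that round $N$ belongs to a copy of $P_{j+1}$, and let $\Sigma'$ be the total length of all steps before that copy. These steps form a good word by Lemma 2.4(1). By (2.5) and (3.8), the error of $x_{N+1}$ is at most
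$$\frac1{2\Sigma'}+\frac{K_{j+1}}{\Sigma'^2}\le\frac2{\Sigma'}\le\frac{2\max\{2\omega_j,\omega_{j+1}\}}{N}.$$
This proves (ii). ∎

For two-step methods, the test takes the following form.

**Corollary 3.2.** *Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\psi(\lambda)\le\lambda$. Consider the method*
$$y_n=P_C(x_n-\lambda_nBx_n),\qquad x_{n+1}=P_C(y_n-\psi(\lambda_n)By_n).$$
*There is a sequence $\{\lambda_n\}$, fixed in advance, for which the worst-case error of $x_{N+1}$ is $o(1/N)$ if and only if*
$$\int_1^\infty\frac{d\lambda}{\lambda\psi(\lambda)}=\infty.$$
*The same holds when the two step sizes are used in the opposite order.*

*Proof.* Apply Theorem 3.2 to $\mathcal D=\{(\lambda,\psi(\lambda)):\lambda>0\}$. The cost $w(\lambda)=(1+\lambda)(1+\psi(\lambda))$ is increasing in $\lambda$. Let $G_0(s)$ be the Lebesgue measure of the interval $\{\lambda>0:w(\lambda)\le s\}$. Then $G_0\le G\le2G_0$, and Tonelli's theorem gives
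$$\int_1^\infty\frac{G_0(s)}{s^2}\,ds=\int_0^\infty\frac{d\lambda}{w(\lambda)}.$$
For $\lambda\ge1$, the quotient $w(\lambda)/(\lambda\psi(\lambda))$ lies between two positive constants. This proves the first assertion. The second follows because length and cost do not depend on the order of the letters. ∎

**Remark 3.2.** The choice $\psi(\lambda)=\lambda$ gives (1.4) with $\beta_n=0$. The bounds (3.5) describe how acceleration returns as the coupling is loosened.

(1) If $\psi(\lambda)=\min\{\lambda,(\log(1+\lambda))^{1+\delta}\}$ with $\delta>0$, then $\mathcal N(\varepsilon)$ still has order $1/\varepsilon$.

(2) If $\psi(\lambda)=\log(1+\lambda)$, then $\Phi(s)$ has order $\log\log s$. Hence $\mathcal N(\varepsilon)=\varepsilon^{-1}(\log(1/\varepsilon))^{-\Theta(1)}$.

(3) If $\psi(\lambda)=\min\{\lambda,M\}$, then $\Phi(s)=(1+M)^{-1}\log s+O(1)$. Up to constant factors, $\mathcal N(\varepsilon)$ lies between $\varepsilon^{-1+c_1/(1+M)}$ and $\varepsilon^{-1+c_2/(1+M)}$.

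**Remark 3.3.** The condition $\lambda_{n+1}-\lambda_n\to0$ of [11] is by itself incompatible with the rate $o(1/N)$, even for the one-step method $x_{n+1}=T_{\lambda_n}x_n$ with predetermined step sizes. Indeed, suppose only that $|\lambda_{n+1}-\lambda_n|\le M$, and group the steps in pairs. The family of all pairs whose letters differ by at most $M$ has $G(s)\le2\sqrt s+M$, so condition (i) of Theorem 3.2 fails.

**Remark 3.4.** The lower bounds concern parameters fixed in advance, and the hard problem and its dimension may depend on $N$. They do not cover adaptive or random step sizes, and Theorem 3.1 does not settle the case $\beta_n\to1$. In Corollary 3.1, the data $A$ and $f$ are chosen as part of the worst case. The constants $c_1$ and $c_2$ are different, so (3.5) decides whether acceleration is possible but does not determine the best exponent when it is.
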